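\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{^{\top}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\nn}{\mathsf{n}}

\title{Persistence of Fourier decay determines the regret of weight-distorted linear bandits with unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

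\begin{document}
\maketitle

\begin{abstract}
A traveller who distorts probabilities ranks routes by their whole delay distributions, but sees only the total delay of the route taken. Kolla et al.\ modelled this as a linear bandit with arm-dependent noise. They obtained $\tilde O(d\sqrt n)$ regret for a known noise law and left the case of an unknown law open. We treat arbitrary arm sets and independent noise coordinates with unknown nonparametric laws. Under regularity conditions, the regret is governed by the H\"older exponent $\alpha$ of the weight function and by a number $\gamma\in(0,1]$ that limits how far a characteristic function can recover once it has decayed. We give an optimistic algorithm with regret $\tilde O(d^{\alpha\gamma}n^{1-\alpha\gamma/2})$ for light-tailed noise. Every self-decomposable law, such as a Gaussian, gamma or lognormal law, has $\gamma=1$. For Lipschitz weights this infinite-dimensional class is therefore learnable at essentially the rate $d\sqrt n$ of ordinary linear bandits. We prove that the exponent $1-\alpha\gamma/2$ is optimal for every $\alpha$ and $\gamma$, among bounds polynomial in $d$. For $\alpha<1$ the lower bound holds for the Tversky--Kahneman weights themselves, on road networks. We also obtain the corresponding sample complexity for best arm identification.
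\end{abstract}

\section{Introduction}
People do not rank uncertain outcomes by their means. Cumulative prospect theory \cite{tk} accounts for this by distorting probabilities, so that a reward with distribution function $F$ has the value
\begin{equation}\label{eq:value}
\mu(F)=\int_0^\infty w^+(1-F(y))\,dy-\int_{-\infty}^0 w^-(F(y))\,dy .
\end{equation}
Identity weights give the mean, and other Lipschitz weights give criteria such as conditional value at risk (CVaR). The weights fitted to human choices in \cite{tk} have the form
\begin{equation}\label{eq:tk}
w(z)=z^\alpha\big(z^\alpha+(1-z)^\alpha\big)^{-1/\alpha},\qquad 0<\alpha<1,
\end{equation}
and are only $\alpha$-H\"older.

Kolla et al.\ \cite{kolla} introduced this criterion to bandit learning. Their guiding example is a commuter who picks a route each day and observes its total delay. A network with $d$ roads can have exponentially many routes. They therefore proposed a linear model, in which arm $x\in\R^d$ returns $x\tr(\theta+N)$ and the noise $N$ has independent coordinates. Their W-OFUL algorithm has regret $\tilde O(d\sqrt n)$ in $n$ rounds, but it learns only $\theta$. The law of $N$, which is what separates a distorted value from a mean, has to be supplied. They left open whether it can be learned online.

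The obstacle is deconvolution. Suppose the commuter knows three routes $x,x',x''$ well and wants to assess the untried route $x+x'-x''$. Its mean follows by addition and subtraction. Its characteristic function is $\phi_x\phi_{x'}/\phi_{x''}$, and the denominator tends to zero. Nonparametric deconvolution has slow rates, which are logarithmic for Gaussian errors \cite{fan}. It is thus unclear that linearity is of much help.

We show that the decay of $\phi$ does no harm, and that the cost comes from \emph{recovery after decay}. Say that a law has \emph{persistence} $\gamma\in(0,1]$ if
\begin{equation}\label{eq:pers}
|\phi(t')|\le|\phi(t)|^\gamma\qquad\text{whenever }0\le t\le t'.
\end{equation}
This property is preserved by scaling and by independent sums. It passes from roads to routes with no loss in the dimension.

\subsection{Regret minimization with an unknown noise law}
Our algorithm, W-CF, is optimistic over confidence sets built from characteristic functions. For light-tailed noise its regret is $\tilde O(d^{\alpha\gamma}n^{1-\alpha\gamma/2})$ on every arm set, finite or infinite. No road needs to be observable on its own, and the laws of the roads need not be identifiable.

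The case $\gamma=1$ contains all self-decomposable laws. This infinite-dimensional class includes the gamma, lognormal and inverse Gaussian models of travel time. For Lipschitz weights, W-CF then essentially matches the rate of OFUL \cite{oful} for the mean, without knowing which family any road belongs to.

A lower bound shows that the exponent $1-\alpha\gamma/2$ cannot be improved for any $(\alpha,\gamma)$. Table~\ref{tab:res} summarizes the results.

\begin{table}[h]
\caption{Regret on arbitrary arm sets, for light-tailed noise, up to logarithmic factors.}
\label{tab:res}\centering
\begin{tabular}{llll}
\toprule
Noise law & Weights & Upper bound & Lower bound\\\midrule
known, Gaussian & general & $d\sqrt n$ \ \cite{kolla} & $d\sqrt n$ \ \cite{ls}\\
unknown, self-decomposable & Lipschitz & $d\sqrt n$ \ (Corollary~\ref{cor:sd}) & $d\sqrt n$ \ \cite{ls}\\
unknown, persistence $\gamma$ & $\alpha$-H\"older & $d^{\alpha\gamma}n^{1-\alpha\gamma/2}$ \ (Theorem~\ref{thm:upper}) & $n^{1-\alpha\gamma/2-\epsilon}$ with $d\le n^\epsilon$ \ (Theorem~\ref{thm:lower})\\
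\bottomrule
\end{tabular}
\end{table}

\subsection{Best arm identification with an unknown noise law}
The same confidence sets yield an $\varepsilon$-optimal arm after $\tilde O(d^2\varepsilon^{-2/(\alpha\gamma)})$ samples. The sampling rule uses the weights only through $\alpha$, so one experiment serves travellers with different preferences.

\subsection{Related work}
The closest work is that of Dey, Bhore and Ghosh \cite{dey}, who also take up the question of \cite{kolla}. They assume a known class of noise densities that are bounded away from zero on a common compact support. They bound the regret by a distributional eluder dimension and a covering number, and evaluate these for a family of densities that is linear in an unknown parameter, and for its kernel version. The noise $x\tr N$ considered here has neither this linear form nor such a density lower bound. Saux and Maillard \cite{saux} assume that the risk measure itself is linear in the arm. Work on distributional objectives over combinatorial arms \cite{chen,hu} assumes that every road of the chosen route is observed. We know of no published $\mathrm{poly}(d)\sqrt n$ bound for the model of \cite{kolla} with nonparametric noise and arbitrary arms.

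In statistics the observation model is called random coefficient regression, and consistent estimators of the coefficient laws are given in \cite{bh,bm}. Characteristic functions are fitted to end-to-end delays in network tomography \cite{ccb}.

We borrow several ideas. The confidence sets follow the least-squares template of Russo and Van Roy \cite{rvr}. Their eluder dimension bounds deteriorate exponentially for saturating links \cite{bakh}, so we weight each observation by the size of the true signal, as is done for logistic bandits \cite{faury}. To handle complex phases we use the two-sided shift from Pfister's proof of the Mermin--Wagner theorem \cite{pfister}. The lower bound is a quantitative form of the classical fact that convolution has no cancellation law \cite[Section XV.2a]{feller}.

Section~\ref{sec:model} gives the model, Section~\ref{sec:algos} the algorithms and guarantees, and Section~\ref{sec:conc} the conclusions. The upper and lower bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

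\section{Linear bandit model}\label{sec:model}
The arm set $\X$ is any set of nonzero vectors in the Euclidean unit ball of $\R^d$. Since \eqref{eq:value} is positively homogeneous, a larger radius only rescales the regret. In round $m=1,\dots,n$ the learner chooses $x_m\in\X$ and observes only
\[ r_m=x_m\tr Z_m, \]
where $Z_1,Z_2,\dots$ are independent draws from an unknown product law $P$ on $\R^d$. This is the model of \cite{kolla} with $Z=\theta+N$, except that the coordinates may have different laws. For a product law $Q$, let $F^Q_x$ and $\phi^Q_x$ be the distribution function and characteristic function of $x\tr Z$ when $Z\sim Q$, and put $\mu_x(Q)=\mu(F_x^Q)$. The regret is
\[ R_n=\sum_{m=1}^n\Big(\sup_{x\in\X}\mu_x(P)-\mu_{x_m}(P)\Big). \]

Fix $\alpha,\gamma\in(0,1]$, constants $L,M,D,K\ge1$ and an integer $p\ge2/\alpha$. We make the following assumptions.

\smallskip\noindent\textbf{(A1)} The weights $w^\pm:[0,1]\to[0,1]$ fix $0$ and $1$, and $|w^\pm(z)-w^\pm(z')|\le L|z-z'|^\alpha$.

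\smallskip\noindent\textbf{(A2)} For every unit vector $u$, we have $\E|u\tr Z|^p\le M^p$, and $u\tr Z$ has a density bounded by $D$.

\smallskip\noindent\textbf{(A3)} The characteristic function $\phi$ of each coordinate has no real zero, and $\Psi=-\log|\phi|$ satisfies
\[ |t\Psi'(t)|\le K\Psi(t)\quad\text{and}\quad \Psi(t')\ge\gamma\Psi(t)\qquad(0\le t\le t'). \]

Let $\cP=\cP(p,M,D,K,\gamma)$ be the class of all product laws satisfying (A2)--(A3). The learner knows only that $P\in\cP$.

The second inequality in (A3) is \eqref{eq:pers}, and the first is a regularity condition. Both hold for every $u\tr Z$ with the same constants, because its function $\Psi$ is $\sum_i\Psi_i(|u_i|t)$.

Assumption (A2) also follows from conditions on the coordinates. Suppose $\|\theta\|_2\le M_1$, and each $N_i$ is centred, with $L^p$ norm at most $M_1$ and density at most $D_1$. Then one can take $M=O(\sqrt p\,M_1)$ by the Marcinkiewicz--Zygmund inequality, and $D=\sqrt2D_1$ by \cite[Theorem 1.2]{rv}.

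A law is \emph{self-decomposable} if $\phi(t)/\phi(ct)$ is a characteristic function for each $c\in(0,1)$. These are the stationary laws of processes driven by L\'evy shocks that fade exponentially \cite[Section 17]{sato}, which is a natural picture of congestion. They include the Gaussian, gamma, lognormal, inverse Gaussian, logistic and Gumbel laws \cite{svh}, and all independent sums of these.

\begin{proposition}[\textit{Self-decomposable laws}]\label{prop:sd}
Every self-decomposable law with a finite mean satisfies (A3) with $K=2$ and $\gamma=1$.
\end{proposition}
\begin{proof}
Such a law is infinitely divisible with L\'evy density $k(y)/|y|$, where $k$ is nonincreasing in $|y|$ on each half-line \cite[Corollary 15.11]{sato}. In particular $\phi$ has no zero. Write $k(y)+k(-y)=\nu((y,\infty))$ for a measure $\nu$ and almost all $y>0$. By Tonelli's theorem,
\[ \Psi(t)=at^2+\int I(tb)\,\nu(db),\qquad I(z)=\int_0^z\frac{1-\cos y}{y}\,dy,\quad a\ge0 . \]
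We claim that $zI'(z)=1-\cos z\le2I(z)$. On $[0,\pi]$ this follows by integrating $\sin z\le 2(1-\cos z)/z$. For $z>\pi$ we have $2I(z)\ge2I(\pi)\ge2$. Hence $I$ is nondecreasing and $I(z)/z^2$ is nonincreasing. The same is then true of $\Psi$, which gives (A3).
\end{proof}

\section{Linear bandit algorithms}\label{sec:algos}
Fix the horizon $n$ and a confidence level $\delta\in(0,1)$, and put
\[ \Lambda=pMDK\,(nd)^{1/p}\log(8nd/\delta). \]
We write $a\lesssim b$ if $a\le\Lambda^Cb$ for a universal constant $C$. For sub-exponential noise one can take $p=\lceil\log(nd)+2/\alpha\rceil$ with $M$ polynomial in $p$. Then $\Lambda$ is polylogarithmic, and we write $\tilde O(\cdot)$. All selections below are understood to be measurable.

\subsection{Confidence sets for the reward distributions}
Normalize the data by $u_s=x_s/\|x_s\|$ and $y_s=r_s/\|x_s\|$. Let $\cT$ be the set of powers of two in $[2,4n]$. For $T\in\cT$ define
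\[ \|g\|_T^2=\int_0^T\Big(1-\frac tT\Big)|g(t)|^2dt,\qquad
\cL_{m,T}(Q)=\sum_{s<m}\big\|e^{i(\cdot)y_s}-\phi^Q_{u_s}\big\|_T^2 . \]
Let $\beta_T=\Lambda^{c_0}dT$, where $c_0$ is the universal constant of Lemma~\ref{lem:conf}. The confidence set and the width of an arm are
\begin{align}
\cC_m&=\Big\{Q\in\cP:\ \cL_{m,T}(Q)\le\inf_{Q'\in\cP}\cL_{m,T}(Q')+\beta_T\ \text{ for all }T\in\cT\Big\},\label{eq:C}\\
\wid_m(x)&=\sup_{Q,Q'\in\cC_m}\int_\R|F_x^Q-F_x^{Q'}|^\alpha\,dy .\nonumber
\end{align}
By (A1), two laws in $\cC_m$ give arm $x$ values that differ by at most $L\wid_m(x)$. All our upper bounds come from the next result.

\begin{theorem}[\textit{Cumulative width}]\label{thm:width}
Let $P\in\cP$, and let the arms be chosen by any adaptive rule. With probability at least $1-\delta$, we have $P\in\cC_m$ for all $m\le n$, and
\[ \sum_{m=1}^n\wid_m(x_m)\lesssim d^{\alpha\gamma}n^{1-\alpha\gamma/2}. \]
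\end{theorem}
\begin{proof}[Proof sketch]
Let $\phi$ be the true characteristic function of the arm played, and $\psi$ that of a competing law in $\cC_m$. Up to frequency $T$, the class $\cP$ is close to a complex log-linear model of dimension about $dT$. A potential argument bounds the cumulative squared size of the \emph{clipped} error $\min(|\phi|,|\phi-\psi|)$ by the confidence radius times the dimension, which is about $(dT)^2$. Distribution functions give frequency $T$ the weight $T^{-2}$. Each dyadic scale thus costs about $d^2$, and this is why the rate is parametric.

Clipping overlooks the frequencies where $|\psi|$ is much larger than $|\phi|$. At the first frequency where $|\psi|=2|\phi|$, the clipped error is comparable to both functions, so both must be small. Persistence keeps them small from there on. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Regret minimization with an unknown noise law}
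\begin{algorithm}[h]
\caption{W-CF}
\begin{algorithmic}
\State \textbf{Input:} horizon $n$, confidence $\delta$, weights $w^\pm$, class parameters $(p,M,D,K,\gamma)$.
\For{$m=1,\dots,n$}
\State Form $\cC_m$ by \eqref{eq:C}. If it is empty, use $\cP$ in its place.
\State Choose $(x_m,Q_m)\in\X\times\cC_m$ that maximizes $\mu_x(Q)$ to within $L/n$.
\State Play $x_m$ and record $r_m$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textit{Regret upper bound}]\label{thm:upper}
Under (A1)--(A3), with probability at least $1-\delta$, W-CF satisfies
\[ R_n\lesssim L\,d^{\alpha\gamma}n^{1-\alpha\gamma/2}. \]
\end{theorem}
\begin{proof}
If $P\in\cC_m$, the regret in round $m$ is at most $\mu_{x_m}(Q_m)-\mu_{x_m}(P)+L/n\le L\wid_m(x_m)+L/n$. Sum over $m$ and apply Theorem~\ref{thm:width}.
\end{proof}

\begin{corollary}[\textit{Parametric regret}]\label{cor:sd}
Let the weights be Lipschitz and $\|\theta\|_2=O(1)$. Let the centred noise coordinates have unknown self-decomposable laws with densities $O(1)$. With probability at least $1-\delta$, W-CF has regret $\tilde O(d\sqrt n)$ if the coordinates are uniformly sub-exponential. If their $L^p$ norms are only $e^{O(p)}$, as for lognormal laws, the bound is larger by a factor $e^{O(\sqrt{\log(nd)})}$.
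\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:sd} and Theorem~\ref{thm:upper}. In the second case take $p=2+\lceil\sqrt{\log(nd)}\,\rceil$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:width} holds for any sequence of arms. Theorem~\ref{thm:upper} therefore remains true if every round brings its own arm set and its own weights satisfying (A1), as when one service advises many travellers.
\end{remark}

The rate $d\sqrt n$ is necessary already for identity weights and standard Gaussian noise, on the arms $\{\pm d^{-1/2}\}^d$ with $n\ge d^2$ \cite[Theorem 24.1]{ls}. This settles the case $\alpha=\gamma=1$. The next theorem covers all other pairs.

\begin{theorem}[\textit{Regret lower bound}]\label{thm:lower}
Consider either of the following cases.
\begin{itemize}
\item[(a)] $\alpha\in(0,1)$, $\gamma\in(0,1]$, and $w^+=w^-$ is the Tversky--Kahneman weight \eqref{eq:tk}.
\item[(b)] $\alpha=1$, $\gamma\in(0,1)$, $w^+(z)=\max(2z-1,0)$ and $w^-(z)=\min(2z,1)$, so that $\mu$ is CVaR at level $1/2$.
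\end{itemize}
For every $\epsilon>0$ there are constants $M_0,D,K$ such that the following holds for all large $n$. There is a network with $d\le n^\epsilon$ roads, whose normalized routes form $\X$, on which every algorithm has
\[ \E R_n\ge n^{1-\alpha\gamma/2-\epsilon} \]
under some mean-zero law $P$ that lies in $\cP(p,M_0\sqrt p,D,K,\gamma)$ for every $p$.
\end{theorem}
\begin{proof}[Proof sketch]
One route of $k$ roads is marked. Each marked road has a fast oscillation in its density, on a component of probability about $\tau^\gamma$. An unmarked road smooths the oscillation away, except with probability $\tau$. With $\tau^k\approx n^{-1/2}$, routes that have few marked roads reveal nothing in $n$ rounds. On the marked route the oscillation survives with amplitude about $\tau^{\gamma k}\approx n^{-\gamma/2}$. In case (a) we place it in a tail of about the same probability, where the weight magnifies its effect to $n^{-\alpha\gamma/2}$. The full proof is in Appendix~\ref{app:lower}.
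\end{proof}

\begin{remark}
With Tversky--Kahneman weights, a known Gaussian law permits regret $\tilde O(d\sqrt n)$ \cite{kolla}. By Theorem~\ref{thm:lower}, an unknown sub-Gaussian law does not, even when $\gamma=1$. Letting $\gamma\to0$ shows that a condition such as \eqref{eq:pers} is needed: under (A2) alone, no bound $\mathrm{poly}(d)\,n^{1-c}$ holds with $c>0$ independent of $M$ and $D$.
\end{remark}

\subsection{Best arm identification with an unknown noise law}
For pure exploration, play in each round an arm with $\wid_m(x_m)\ge\frac12\sup_x\wid_m(x)$. After $n$ rounds, let $m_*$ minimize $\wid_m(x_m)$, and return any $\hat Q\in\cC_{m_*}$.

\begin{theorem}[\textit{Sample complexity bound}]\label{thm:bai}
Let $P\in\cP$. With probability at least $1-\delta$, simultaneously for all weights satisfying (A1),
\[ \sup_{x\in\X}|\mu_x(\hat Q)-\mu_x(P)|\lesssim L\,(d^2/n)^{\alpha\gamma/2}. \]
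For sub-exponential noise, an $\varepsilon$-optimal arm is thus found from $\tilde O\big(d^2(L/\varepsilon)^{2/(\alpha\gamma)}\big)$ samples.
\end{theorem}
\begin{proof}
On the event of Theorem~\ref{thm:width}, the left side is at most $L\sup_x\wid_{m_*}(x)\le\frac{2L}n\sum_m\wid_m(x_m)$.
\end{proof}

For $\alpha=\gamma=1$ and $\varepsilon$ half the smallest gap, this is the order that \cite{kolla} obtains with a known law. The exponent $2/(\alpha\gamma)$ is optimal among bounds polynomial in $d$. Indeed, count the recommendation as one of the $n$ plays in Appendix~\ref{app:lower}. It is then suboptimal by at least $n^{-\alpha\gamma/2-\epsilon}$ with probability tending to one.

\section{Conclusions}\label{sec:conc}
The noise law in a weight-distorted linear bandit can be learned online, and persistence determines the price. For self-decomposable noise and Lipschitz weights the price is subpolynomial. In general the minimax exponent of $n$ is $1-\alpha\gamma/2$.

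The guarantees are statistical. W-CF optimizes over a nonconvex set of laws and needs the class parameters, and we do not give an efficient implementation. We have shown the power of $d$ to be optimal only for $\alpha=\gamma=1$. The laws in Theorem~\ref{thm:lower} are not claimed to be self-decomposable, so a better rate for Tversky--Kahneman weights on that subclass remains possible.

\appendices
\section{Proof of Theorem~\ref{thm:width}}\label{app:upper}
In this appendix $c$ and $C$ denote positive universal constants. Put
\[ \eta=(8nd)^{-2},\qquad \ell=\log(1/\eta)>4,\qquad c_1=1/(8K\ell). \]
Call $\phi$ \emph{admissible} if $\phi=\phi^Q_u$ for some $Q\in\cP$ and some unit vector $u$. For such $\phi$, let $\bar\phi=\max(|\phi|,\eta)$. By (A3), the function $-\log\bar\phi=\min(\Psi,\ell)$ is $K\ell$-Lipschitz in $\log t$. Hence
\begin{equation}\label{eq:slow}
e^{-1/8}\le\bar\phi(t')/\bar\phi(t)\le e^{1/8}\qquad\text{for }0<t\le t'\le(1+c_1)t .
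\end{equation}
Also $|\phi(t)-1|\le Mt$, so $|\phi(t)|>1/2$ for $t<1/(2M)$. Treating the ranges $t<1/(2M)$ and $t\ge1/(2M)$ separately, we get
\begin{equation}\label{eq:local}
|\phi(t+s)|\le2\bar\phi(t)\qquad\text{for }t\ge0,\quad 0\le s\le c_1/(2M).
\end{equation}

\subsection{A log-linear approximation}
Write $\Phi_Q(\xi)=\E_Qe^{i\xi\tr Z}$, so that $\phi_u^Q(t)=\Phi_Q(tu)$.

\begin{lemma}\label{lem:approx}
For each $T\in\cT$ there are an integer $q\lesssim dT$ and a map $a:[-T,T]^d\to[0,1]^q$ with the following property. Every $Q\in\cP$ has a vector $v_Q\in\mathbb C^q$ such that $\|v_Q\|_\infty\le2\ell$ and
\[ \big|\Phi_Q(\xi)-\exp(v_Q\tr a(\xi))\big|\le1/n\qquad\text{for all }\xi\in[-T,T]^d . \]
\end{lemma}
\begin{proof}
Let $r=\min(\eta^{1/p},c_1/2)/M$, $h=r/(32p^2)$ and $k=\lceil\log_2(1/\eta)\rceil$. Let $\phi$ be the characteristic function of one coordinate, and fix $t\ge0$. We find a polynomial $S$ of degree at most $k$, with coefficients bounded by $2\ell$, such that
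\begin{equation}\label{eq:piece}
|\phi(t+hy)-e^{S(y)}|\le3\eta\qquad(0\le y\le1).
\end{equation}
If $|\phi(t)|<\eta$, the constant $S=\log\eta$ works by \eqref{eq:local}.

Otherwise let $\Pi(s)$ be the Taylor polynomial of $\phi(t+s)$ of degree $p-1$. On $[0,r]$ its error is at most $(Mr)^p\le\eta$. By \eqref{eq:local}, $|\Pi|\le3|\phi(t)|$ there. Markov's inequality states that differentiating a polynomial of degree at most $p$ multiplies its maximum modulus on $[0,r]$ by at most $2p^2/r$. Thus $|\Pi^{(j)}(0)|\le3(2p^2/r)^j|\Pi(0)|$. For complex $|z|\le2h$ it follows that
\[ |\Pi(z)/\Pi(0)-1|\le3(e^{1/8}-1)<1/2 . \]
So $\log(\Pi(hy)/\Pi(0))=\sum_{j\ge1}b_jy^j$ is analytic and bounded by $1$ on $|y|\le2$, and Cauchy's estimate gives $|b_j|\le2^{-j}$. Take $S(y)=\operatorname{Log}\phi(t)+\sum_{j=1}^kb_jy^j$. Its constant term has modulus at most $\ell+\pi\le 2\ell$. On $[0,1]$ the omitted terms sum to at most $\eta$ in modulus, so $|e^{S(y)}-\Pi(hy)|\le(1+\eta)(e^\eta-1)\le2\eta$. This proves \eqref{eq:piece}. Negative arguments follow by conjugation.

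Now use one feature for each coordinate $i$, each sign, each integer $0\le l\le T/h$ and each degree $0\le j\le k$. It equals $(|\xi_i|/h-l)^j$ if $\xi_i$ has that sign and $|\xi_i|\in[lh,(l+1)h)$, and it is zero otherwise. We count $0$ as positive. There are $q\lesssim dT$ features. Multiplying the $d$ approximations \eqref{eq:piece} gives an error of at most $(1+3\eta)^d-1\le1/n$.
\end{proof}

\subsection{Validity of the confidence sets}
Let $\cE_{m,T}(Q)=\sum_{s<m}\|\phi^Q_{u_s}-\phi^P_{u_s}\|_T^2$.

\begin{lemma}\label{lem:conf}
If the universal constant $c_0$ is large enough, the following holds with probability at least $1-\delta$. For all $m\le n$ we have $P\in\cC_m$, and $\cE_{m,T}(Q)\le4\beta_T$ for all $Q\in\cC_m$ and $T\in\cT$.
\end{lemma}
\begin{proof}
Fix $T$ and $Q$, and let $g_s=\phi^Q_{u_s}-\phi^P_{u_s}$. Define
\[ G_s(y)=\re\int_0^T\Big(1-\frac tT\Big)g_s(t)e^{-ity}dt=\frac12\int_{-T}^T\Big(1-\frac{|t|}T\Big)g_s(t)e^{-ity}dt . \]
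Let $\E_s$ condition on the past and on $x_s$, and put $X_s=G_s(y_s)-\E_sG_s(y_s)$. Expanding the squares gives
\[ \cL_{m,T}(Q)-\cL_{m,T}(P)=\cE_{m,T}(Q)-2\sum_{s<m}X_s . \]
The function $G_s/\pi$ is the convolution of the Fej\'er probability density with a difference of two densities bounded by $D$. Hence $|X_s|\le2\pi D$. Plancherel's theorem gives $\int G_s^2\le\pi\|g_s\|_T^2$, so $\E_sX_s^2\le\pi D\|g_s\|_T^2$. With $\lambda=1/(4\pi D)$ we obtain
\[ \E_se^{\lambda X_s}\le1+\lambda^2\E_sX_s^2\le\exp(\lambda\|g_s\|_T^2/4). \]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:fixedQ}
\cL_{m,T}(Q)-\cL_{m,T}(P)\ge\tfrac12\cE_{m,T}(Q)-8\pi Dz\qquad\text{for all }m\le n .
\end{equation}

Split $\{v\in\mathbb C^q:\|v\|_\infty\le2\ell\}$ into at most $(C\ell nq)^{2q}$ cells of sup-norm diameter $1/(nq)$. For each cell that contains some $v_Q$, keep one such $Q$. By Lemma~\ref{lem:approx}, every $\Phi_Q$ is within $6/n$ of a kept one on $[-T,T]^d$. Passing to that one changes $\cL_{m,T}$ and $\cE_{m,T}$ by at most $CT$. A union bound in \eqref{eq:fixedQ}, over the kept laws and over $T$, needs only $z\lesssim dT$. So for $c_0$ large enough, with probability at least $1-\delta$,
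\[ \cL_{m,T}(Q)-\cL_{m,T}(P)\ge\tfrac12\cE_{m,T}(Q)-\beta_T\qquad\text{for all }m\le n,\ T\in\cT,\ Q\in\cP . \]
This gives $P\in\cC_m$. For $Q\in\cC_m$ the left side is at most $\beta_T$, which gives the second claim.
\end{proof}

\subsection{A potential lemma for complex log-linear models}
The next lemma replaces the elliptical potential lemma. That lemma does not apply here, because the loss
\[ \omega(\zeta)=\min(1,|e^\zeta-1|^2),\qquad\zeta\in\mathbb C, \]
saturates in the real direction and is periodic in the imaginary direction.

\begin{lemma}\label{lem:pot}
Let $\nu_1,\dots,\nu_n$ be measures on $[0,1]^q$, each of mass at most $\beta$. Let $v_1,\dots,v_n\in\mathbb C^q$ satisfy $\|v_m\|_\infty\le B$ and $\sum_{s<m}\int\omega(v_m\tr a)\,\nu_s(da)\le\beta$ for every $m$. Then
\[ \sum_{m=1}^n\int\omega(v_m\tr a)\,\nu_m(da)\le C\beta q\log(1+nq^2B^2). \]
\end{lemma}
\begin{proof}
For $z\in\R^q$ let $h_s(z)=\beta^{-1}\int(1-\cos z\tr a)\,\nu_s(da)\in[0,2]$.

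We first reduce to real vectors. We have $|e^{x+iy}-1|^2=(e^x-1)^2+2e^x(1-\cos y)$. Considering $|x|\le1$ and $|x|>1$ separately shows that $\omega(x+iy)$ is within constant factors of $\min(1,x^2)+1-\cos y$. Moreover, $1-\cos rx\le2\min(1,x^2)$ for $r\in[0,1]$, and $\int_0^1(1-\cos rx)\,dr\ge c\min(1,x^2)$. So one of the vectors $\im v_m$ and $r\re v_m$, $r\in[0,1]$, which we call $z_m$, satisfies
\begin{equation}\label{eq:real}
\sum_{s<m}h_s(z_m)\le C,\qquad h_m(z_m)\ge\frac c\beta\int\omega(v_m\tr a)\,\nu_m(da).
\end{equation}

Define
\[ U_m(z)=\frac{\|z\|_2^2}{qB^2}+\sum_{s<m}h_s(z),\qquad \Upsilon_m=\int_{\R^q}e^{-U_m(z)}dz, \]
and let $\pi_m$ be the probability measure with density $e^{-U_m}/\Upsilon_m$. By \eqref{eq:real}, $U_m(z_m)\le C$. The inequality $1-\cos x\cos y\le(1-\cos x)+(1-\cos y)$ and the parallelogram law give
\[ U_m(z+z_m)+U_m(z-z_m)\le2U_m(z)+2U_m(z_m). \]
By the arithmetic--geometric mean inequality, every Borel set $A$ therefore satisfies
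\[ \pi_m(A+z_m)+\pi_m(A-z_m)\ge2e^{-C}\pi_m(A). \]
Take $A=\{z:h_m(z)<h_m(z_m)/4\}$. Since $1-\cos x=|1-e^{ix}|^2/2$, we have $h_m(z_m)\le2h_m(z)+2h_m(z\pm z_m)$. Both sets $A\pm z_m$ thus lie in $A^c$. Hence $\pi_m(A^c)\ge e^{-C}\pi_m(A)$, and so $\int h_m\,d\pi_m\ge c\,h_m(z_m)$. As $e^{-x}\le1-x/3$ on $[0,2]$,
\[ \Upsilon_{m+1}/\Upsilon_m=\int e^{-h_m}d\pi_m\le\exp(-c\,h_m(z_m)). \]
On the other hand $h_s(z)\le q\|z\|_2^2$, and a Gaussian integral gives $\Upsilon_{n+1}/\Upsilon_1\ge(1+nq^2B^2)^{-q/2}$. Therefore $\sum_mh_m(z_m)\le Cq\log(1+nq^2B^2)$. Now use \eqref{eq:real}.
\end{proof}

\subsection{From clipped errors to distribution functions}
For admissible $\phi$ and $\psi$, define
\[ W(\phi,\psi)=\int_0^\infty\frac{\min(|\phi|,|\phi-\psi|)^2}{1+t^2}\,dt,\qquad
I(\phi,\psi)=\int_0^\infty\frac{|\phi-\psi|^2}{1+t^2}\,dt . \]
Persistence is used only in the next lemma.

\begin{lemma}\label{lem:unclip}
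$I\lesssim(W+1/n)^\gamma$.
\end{lemma}
\begin{proof}
Let $t_0$ be the first $t$ with $|\psi(t)|=2|\phi(t)|$, or $\infty$ if there is none. On $[0,t_0)$ we have $|\phi-\psi|\le3|\phi|$. This range contributes at most $9W\le CW^\gamma$ to $I$, since $W\le\pi/2$.

Suppose $t_0<\infty$, and let $e_0=|\phi(t_0)|$. Then $e_0\le1/2$, so $t_0\ge1/(2M)$. By \eqref{eq:pers}, $|\phi-\psi|\le3e_0^\gamma$ on $[t_0,\infty)$. This range contributes at most $9e_0^{2\gamma}/t_0\le18M(e_0^2/t_0)^\gamma$.

It remains to show that $e_0^2/t_0\lesssim W+1/n$. This is clear if $e_0\le2\eta$. Otherwise \eqref{eq:slow} shows that on $[t_0,(1+c_1)t_0]$,
\[ |\phi|\ge e_0/2,\qquad|\psi|-|\phi|\ge(2e^{-1/8}-e^{1/8})e_0\ge e_0/2 . \]
On that interval $1+t^2\le8M^2t_0^2$. Hence $W\ge c_1e_0^2/(32M^2t_0)$.
\end{proof}

\begin{lemma}\label{lem:cdf}
Let $\Delta$ be the difference of the distribution functions corresponding to $\phi$ and $\psi$. Then $\int|\Delta|^\alpha\lesssim(I+1/n)^{\alpha/2}$.
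\end{lemma}
\begin{proof}
The Fourier transform of $\Delta(y)-\Delta(y-1)$ has modulus at most $|\phi-\psi|\min(1,2/|t|)$. By Plancherel's theorem, this function has $L^2$ norm at most $C\sqrt I$. Let $b=\lceil Mn^{1/p}\rceil\lesssim1$. By telescoping, $\Delta(y)-\Delta(y-2b)$ has $L^2$ norm at most $Cb\sqrt I$.

By (A2), $|\Delta(y)|\le(M/|y|)^p$. In particular $|\Delta(y-2b)|\le1/n$ for $|y|\le b$, so $\int_{-b}^b\Delta^2\lesssim I+1/n$. H\"older's inequality gives $\int_{-b}^b|\Delta|^\alpha\lesssim(I+1/n)^{\alpha/2}$. Since $p\alpha\ge2$, the tails contribute at most $2\int_b^\infty(M/y)^{p\alpha}dy\le2bn^{-\alpha}$.
\end{proof}

\subsection{Completing the proof}
Work on the event of Lemma~\ref{lem:conf}, and take any $Q_m\in\cC_m$ for $m\le n$. Put
\[ \Theta_{m,s}=\min\big(|\phi^P_{u_s}|,\ |\phi^P_{u_s}-\phi^{Q_m}_{u_s}|\big),\qquad W_m=W(\phi^P_{u_m},\phi^{Q_m}_{u_m}). \]
Fix $T\in\cT$, and use the notation of Lemma~\ref{lem:approx}. Let $v_m=v_{Q_m}-v_P$. Let $\nu_s$ be the image, under $t\mapsto a(tu_s)$, of the measure $(1-t/T)\,|\exp(v_P\tr a(tu_s))|^2dt$ on $[0,T]$. Its mass is at most $2T$. We have
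\[ \int\omega(v_m\tr a)\,\nu_s(da)=\|\tilde\Theta_{m,s}\|_T^2, \]
where $\tilde\Theta_{m,s}$ is $\Theta_{m,s}$ with both characteristic functions replaced by their approximations. In particular $|\tilde\Theta_{m,s}-\Theta_{m,s}|\le2/n$. Lemma~\ref{lem:conf} gives
\[ \sum_{s<m}\|\tilde\Theta_{m,s}\|_T^2\le2\cE_{m,T}(Q_m)+4T\le12\beta_T . \]
So Lemma~\ref{lem:pot} applies with $\beta=12\beta_T$ and $B=4\ell$. It yields
\[ \sum_{m=1}^n\|\Theta_{m,m}\|_T^2\lesssim d^2T^2 . \]

For $t\in[0,n]$, the smallest power of two $T\ge\max(2,2t)$ lies in $\cT$ and satisfies $1/(1+t^2)\le32\,T^{-2}(1-t/T)$. Frequencies above $n$ contribute at most $1/n$ to $W_m$. Therefore
\[ \sum_{m=1}^nW_m\le1+32\sum_{T\in\cT}T^{-2}\sum_{m=1}^n\|\Theta_{m,m}\|_T^2\lesssim d^2 . \]
Lemmas~\ref{lem:unclip} and~\ref{lem:cdf}, the bound $\|x_m\|\le1$ and Jensen's inequality now give
\[ \sum_{m=1}^n\int|F^{Q_m}_{x_m}-F^P_{x_m}|^\alpha\lesssim\sum_{m=1}^n(W_m+1/n)^{\alpha\gamma/2}\lesssim n\,(d^2/n)^{\alpha\gamma/2}. \]
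The $Q_m$ were arbitrary, and $\wid_m(x)\le2\sup_{Q\in\cC_m}\int|F^Q_x-F^P_x|^\alpha$. The theorem follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{The construction}
Fix $\kappa>0$ with $2\kappa<\min(\epsilon,\alpha,1-\alpha\gamma)$. In case (a) require also that $\kappa<\gamma(1-\alpha)$. Put $k=\lceil3/\kappa^2\rceil$ and $\sigma^2=\kappa/(40k^2)$. In this appendix $c$ and $C$ may depend on $\alpha,\gamma,\kappa$ but not on $n$, and $n$ is large.

The network has $k$ consecutive stages, each with $B=\lceil n^{2/(\kappa k)}\rceil$ parallel roads. Thus $d=kB\le n^\epsilon$. The arms are the incidence vectors of the $B^k$ routes, divided by $\sqrt k$. Define
\[ \tau=n^{-(1/2+\kappa)/k},\qquad\lambda=\sqrt{\log(1/\tau)},\qquad\rho=\tau^\gamma e^{-\lambda},\qquad\Omega=4\sqrt k\,\lambda . \]
Let $H=8k\lambda$ in case (a), and $H=0$ in case (b). Finally put
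\begin{equation}\label{eq:Gamma}
\zeta=e^{-k\sigma^2\Omega^2/2}=\tau^{\kappa/5},\qquad\Gamma=\rho^{k\alpha}\zeta^5=\tau^{k\alpha\gamma+\kappa+o(1)} .
\end{equation}
The advantage of the marked route will be at least of order $\Gamma$.

Let $\nn_v$ be the centred normal density with variance $v$, and let $g(t)=e^{-t^2/2}$. Write $f^H(y)=f(y+H)$. The \emph{ripple}
\[ s(y)=\tfrac14\nn_1(y)\big(\cos\Omega y-e^{-\Omega^2/2}\big) \]
is even, has integral zero and satisfies $|s|\le\nn_1/2$. Its Fourier transform is
\[ b(t)=\tfrac14g(t)e^{-\Omega^2/2}(\cosh\Omega t-1)\in[0,\tfrac14], \]
and $b\ge c$ on $[\Omega-1,\Omega]$. Consider the probability measures
\[ J_0=\tau\delta_0+(1-\tau-\rho)\nn_1+\rho\,\nn_1^H,\qquad J_\pm=J_0+\rho\,(2s\pm s^H), \]
all with mean $-\rho H$. The reward of a road is $\rho H$ plus a variable with law $J*\nn_{\sigma^2}$. Roads off the marked route $x_*$ have $J=J_0$. Roads on $x_*$ have $J=J_+$, except that in case (a) the first one has $J_+$ or $J_-$, as chosen below.

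\subsection{The laws satisfy (A2) and (A3)}
We have $J_\pm\le2J_0$ and $\rho\le e^{-cH^2}$. The road rewards are therefore centred and sub-Gaussian, with a constant independent of $n$. This gives the moment bound with $M=M_0\sqrt p$. The Gaussian summand gives the density bound with $D=1/\sigma$.

The characteristic function of $J$ is $\chi=A+\rho E$, where
\[ A=\tau+(1-\tau)g,\qquad E=(e^{-iHt}-1)g+\iota\,(2\pm e^{-iHt})\,b . \]
Here $\iota=0$ for $J_0$, and $\iota=1$ for $J_\pm$. Note that
\begin{equation}\label{eq:rechi}
\re\chi\ge\tau+g/2+\iota\rho b>0,\qquad\Psi=\sigma^2t^2/2-\log|\chi|\ge\sigma^2t^2/2 .
\end{equation}

First let $0\le t\le\Omega/2$. The function $b$ is a linear combination of $g(t-\Omega)$, $g(t+\Omega)$ and $g(t)$, each at most $g(t)\le2A$ on this range. So $A$, $E$ and their first two derivatives are $O(\lambda^CA)$. It follows that the even function $\log|1+\rho E/A|$ has second derivative $O(\rho\lambda^C)=o(1)$. Its first derivative is thus at most $\sigma^2t$ in modulus. Since $0\le-A'/A\le t$, we get $0\le\Psi'\le3t$.

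Next let $t\ge\Omega/2$. Here $H\le Ct$ and $|b'/b|=|{-t}+\Omega\coth(\Omega t/2)|\le Ct$. By \eqref{eq:rechi}, $|\chi'|\le Ct(g+\iota\rho b)\le Ct|\chi|$. Thus $|t\Psi'|\le Ct^2\le K\Psi$ on both ranges, for a constant $K$.

It remains to check persistence when $t'\ge\Omega/2$, where $g(t')\le\tau^{2k}$. If $\gamma<1$, then for every $t$,
\[ |\chi(t')|\le2\tau+\rho\le\tau^\gamma\le|\chi(t)|^\gamma, \]
and so $\Psi(t')\ge\gamma\Psi(t)$ for $t\le t'$. If $\gamma=1$, then $|\chi'(t')|\le C\lambda(\tau^{2k}+\rho)=o(\tau)$, because $b$ and $b'$ are bounded. Hence $\Psi'(t')>0$, and $\Psi$ is nondecreasing on all of $[0,\infty)$.

\subsection{Routes with few marked roads}
Let $f$ and $F$ be the density and distribution function of a route's total reward minus $k\rho H$. Write $f_0$ and $F_0$ for these when the route has no marked road. With $y_0=-k\rho H$, the value of the arm is $V(F)/\sqrt k$, where
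\[ V(F)=\int_{y_0}^\infty w^+(1-F)\,dy-\int_{-\infty}^{y_0}w^-(F)\,dy . \]
Let $v=k(1+\sigma^2)\le2k$, and let $\varphi_i(y)=\nn_v(y+iH)$ for $0\le i\le k$. Let $G_i(y)$ be the smaller of the masses of $\varphi_i$ on the two sides of $y$. Put $\bar F=\min(F_0,1-F_0)$. From the definition of $J_0$ and sub-Gaussianity,
\begin{equation}\label{eq:f0}
f_0\ge\tfrac12\rho^i\varphi_i,\qquad\bar F\ge\tfrac12\rho^iG_i,\qquad\int\bar F^\alpha\le C .
\end{equation}
In both cases $|(w^\pm)'(z)|\le C\min(z,1-z)^{\alpha-1}$ almost everywhere. So if $F$ and $\tilde F$ both lie within $\frac34\bar F$ of $F_0$, then
\begin{equation}\label{eq:Vlip}
|V(F)-V(\tilde F)|\le C\int\bar F^{\alpha-1}|F-\tilde F|\,dy .
\end{equation}

Consider a route with $j$ marked roads. Expanding the convolution writes $f-f_0$ as a sum of at most $5^k$ terms. Each term takes one summand from every road, and is convolved with $\nn_{k\sigma^2}$. At least one summand is a ripple, so each term has integral zero. Let $i$ be the number of shifted summands in a term. Each of them carries a factor $\rho$. We bound the terms using $|s|\le\nn_1$ and $\nn_{v'}\le C\nn_v$ for $k\sigma^2\le v'\le v$. There are two types.
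\begin{itemize}
\item[(I)] Some road contributes $\nn_1$ or $\nn_1^H$. The convolution of $\nn_1(y)\cos\Omega y$ with $\nn_1$ is $e^{-\Omega^2/4}\nn_2(y)\cos(\Omega y/2)$, so $|s*\nn_1|\le\tau^{4k}\nn_2$. The term has modulus at most $C\tau^{4k}\rho^i\varphi_i\le C\tau^{4k}f_0$.
\item[(II)] Every road contributes an atom or a ripple. The $k-j$ unmarked roads contribute atoms, so the modulus is at most $C\tau^{k-j}\rho^i\varphi_i$. Since $\tau,\rho\le\tau^\gamma$, it is also at most $C\tau^{\gamma(k-i)}\rho^i\varphi_i$.
\end{itemize}
Suppose $j\le\kappa k$. Then $|f-f_0|\le C\tau^{(1-\kappa)k}f_0$, and hence $|F-F_0|\le C\tau^{(1-\kappa)k}\bar F$. Bound the Kullback--Leibler divergence by the $\chi^2$ divergence, and use \eqref{eq:f0}--\eqref{eq:Vlip}. This gives
\begin{equation}\label{eq:hay}
\mathrm{KL}(f\|f_0)\le C\tau^{2(1-\kappa)k}=o(1/n),\qquad|V(F)-V(F_0)|\le C\tau^{(1-\kappa)k}=o(\Gamma).
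\end{equation}
The two equalities use $(1-\kappa)(1+2\kappa)>1$ and $2\kappa<1-\alpha\gamma$, respectively.

\subsection{The marked route}
We show that the marked route has $V(F)\ge V(F_0)+c\Gamma$.

\emph{Case (b).} The route total $Y$ is symmetric, so
\[ V=-\E|Y|=-\frac2\pi\int_0^\infty\frac{1-\E e^{itY}}{t^2}\,dt . \]
The characteristic functions of $J_0$ and $J_+$ are $A\ge0$ and $A+3\rho b$. Hence
\[ V(F)-V(F_0)\ge\frac2\pi\int_{\Omega-1}^\Omega(3\rho b)^ke^{-k\sigma^2t^2/2}\,\frac{dt}{t^2}\ge\frac{c\rho^k\zeta}{\Omega^2}\ge c\Gamma . \]

\emph{Case (a).} Let $F_\pm$ correspond to the two signs on the first road. The only term of type (II) with $i=k$ is $\pm S'$, where
\[ S'(y)=\rho^k\,(s^{*k}*\nn_{k\sigma^2})(y+kH),\qquad S(y)=\int_{-\infty}^yS' . \]
We have $|S|\le2^{-k}\rho^kG_k\le\bar F/2$.

All other terms are negligible. Their primitives are $o(\bar F)$ uniformly, so \eqref{eq:Vlip} applies. A term of type (I) contributes $O(\tau^{4k})$ to its right side. A term of type (II) with $i<k$ has primitive at most $C\tau^{\gamma(k-i)}\rho^iG_i$ in modulus. By \eqref{eq:f0} it contributes at most
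\[ C\tau^{\gamma(k-i)}\rho^{i\alpha}\int G_i^\alpha\le C\tau^{\gamma(k\alpha+1-\alpha)}=o(\Gamma), \]
since $\kappa<\gamma(1-\alpha)$. Thus $V(F_\pm)=V(F_0\pm S)+o(\Gamma)$.

We now bound $V(F_0+S)+V(F_0-S)-2V(F_0)$ from below. Split the integral at $y_1=-kH+H/2<y_0$, and note that $e^{-H^2/(8v)}\le\tau^{4k}$. By H\"older continuity, the range $y>y_1$ contributes at most
\[ C\int_{y_1}^\infty G_k^\alpha\le C\tau^{4k\alpha}=o(\Gamma) \]
in modulus. For $y\le y_1$ we have $F_0\le\rho^k+\tau^{4k}\le2\rho^k$, so $F_0\pm S\in(0,3\rho^k]$. The weight \eqref{eq:tk} satisfies $w''(z)\sim-\alpha(1-\alpha)z^{\alpha-2}$ as $z\to0$. This range therefore contributes
\[ \int_{-\infty}^{y_1}\big[2w(F_0)-w(F_0+S)-w(F_0-S)\big]dy\ge c\rho^{k(\alpha-2)}\int_{-\infty}^{y_1}S^2dy . \]
By Fourier inversion,
\[ S'(-kH)=\frac{\rho^k}{2\pi}\int_\R b^ke^{-k\sigma^2t^2/2}dt\ge c\rho^k\zeta . \]
Also $|S''|\le\rho^k\|\nn_{k\sigma^2}'\|_\infty\le C\rho^k$. So $S'\ge c\rho^k\zeta$ on an interval of length $c\zeta$ ending at $-kH$, and $\int_{-\infty}^{y_1}S^2\ge c\rho^{2k}\zeta^5$. The second difference is thus at least $c\rho^{k\alpha}\zeta^5=c\Gamma$. One of the two signs therefore has $V(F_\pm)\ge V(F_0)+c\Gamma$, and we use that sign.

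\subsection{The marked route cannot be found}
Fix an algorithm, and let $\Pb_0$ be the law of its history when no road is marked. Let $\mathcal G(x_*)$ be the event that none of its $n$ plays shares more than $\kappa k$ roads with $x_*$. A fixed route shares more than $\kappa k$ roads with a uniformly random route with probability at most $2^kB^{-\kappa k}\le2^k/n^2$. Hence some $x_*$ has $\Pb_0(\mathcal G(x_*))\ge1-2^k/n$. Mark that route, let $\Pb$ be the resulting law of the history, and write $\mathcal G=\mathcal G(x_*)$.

Define $\Pb'$ like $\Pb$, except that routes with more than $\kappa k$ marked roads return rewards as if they had none. The two environments agree until $\mathcal G$ fails, so $\Pb(\mathcal G)=\Pb'(\mathcal G)$. By the chain rule and \eqref{eq:hay}, $\mathrm{KL}(\Pb'\|\Pb_0)=o(1)$. Pinsker's inequality gives $\Pb(\mathcal G)=1-o(1)$.

On $\mathcal G$, every round has regret at least $c\Gamma$, by \eqref{eq:hay} and the previous subsection. By \eqref{eq:Gamma},
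\[ \E R_n\ge cn\Gamma=n^{1-(1/2+\kappa)(\alpha\gamma+\kappa/k)-o(1)}\ge n^{1-\alpha\gamma/2-\epsilon} \]
for all large $n$. \hfill$\blacksquare$

\end{document}
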